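# A Sharp Global Guarantee for Nonnegative Sparsity-Constrained Optimization without Restricted Smoothness

Claude

*Autonomous unpublished manuscript*

We study the minimization of a convex function over nonnegative sparse vectors, assuming neither restricted strong smoothness nor restricted strong convexity. We give a gradient projection algorithm whose $s$-sparse output is as good as any $k$-sparse competitor multiplied by a random scalar of mean one and variance $(2+o(1))\kappa k/s$. Here $\kappa$ measures the interaction between the coordinates of the competitor, and $\kappa=1$ whenever the gradient is isotone. For every $\kappa\ge1$, we prove that lowering the constant 2 requires exponentially many queries. For quadratic functions, the constant 1 is attainable.

## 1. Introduction

We consider the nonnegative sparsity-constrained problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Sigma_s:=\{x\in\mathbb R^n_+:\|x\|_0\le s\},\tag{1}$$

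where $f$ is continuously differentiable and bounded below on $\mathbb R^n_+$, and $\|x\|_0$ is the number of nonzero entries of $x$.

Beck and Eldar [1] and Pan et al. [2] proved stationarity results for iterative hard thresholding under smoothness assumptions. Li, Sun, and Qu [3] proposed a stepsize, computed along the projection arc, to dispense with restricted strong smoothness (RSS). Stationarity, however, says little about the objective value. Let $f(x)=\frac12\|Ax-\mathbf 1\|^2$, where $A$ consists of $I_k$ and $s$ copies of the column $2e_1$. The point with weight $1/(2s)$ on each copy is a local minimizer of (1), and it is fixed by every stepsize below $1/(2s)$. Its value is $(1-1/k)f(0)$, although a $k$-sparse point has value zero.

Global guarantees compare the output with a $k$-sparse point $x^*$, where $k\le s$. Under RSS and restricted strong convexity, the value $f(x^*)$ can be reached when $s/k$ is of the order of the restricted condition number [4, 5]. This dependence is conditionally optimal [6]. For smooth losses, greedy selection has error proportional to $\|x^*\|_1^2/s$ [7].

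Other results replace smoothness by an explicit separable structure. Bhaskara, Suresh, and Zadimoghaddam [8] solve nonnegative linear systems that have a $k$-sparse solution to relative $\ell_1$ error $\varepsilon$, with $O(k/\varepsilon^3)$ nonzeros. Makarychev and Sviridenko [9] treat sums of convex functions of nonnegative linear forms in Boolean variables. They bound the cost of rounding by a Poisson multiplier. Barman, Fawzi, and Fermé [10] prove tight Poisson bounds for concave coverage.

We ask what global guarantee survives when RSS is removed, as in [3], and $f$ is a black box. Theorem 1 gives an algorithm with

$$\mathbb Ef(x)\le\mathbb Ef(\xi x^*)+\varepsilon,\qquad \mathbb E\xi=1,\qquad\operatorname{Var}\xi\le(2+o(1))\frac{\kappa k}{s},\tag{2}$$

as $s/(\kappa k)\to\infty$. The law of $\xi$ does not depend on $f$ and is asymptotically Laplace. Thus the error is determined by $\kappa$ and by the values of $f$ on the single ray through $x^*$. The parameter $\kappa$ never exceeds the restricted condition number. It equals one for every function with isotone gradient, however badly conditioned.

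Theorem 2 shows, without any complexity assumption, that the constant 2 is optimal for every $\kappa$. Maurey's sampling argument [11] gives variance $\kappa k/s$ for quadratics, and for $\kappa=1$ this is also the variance of a normalized Poisson variable of mean $s/k$. Hence neither of these bounds extends to general convex objectives.

The analysis bounds the value of a no-regret process by testing one deviation, in the spirit of Roughgarden [12]. The lower bound hides a random set by flattening the objective, following Feige, Mirrokni, and Vondrák [13]. The new ingredients are the radial recursion in Lemma 7 and the entropy construction (15).

Section 2 collects notation, definitions, and lemmas. Section 3 presents the algorithm and proves both theorems. Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $e_i$ for the $i$th coordinate vector, $\partial_if$ for a partial derivative, and $u_+=\max\{u,0\}$. Inequalities between vectors are entrywise. For a finite set $\mathcal A$, the Euclidean projection onto the simplex $\Delta$ of probability vectors on $\mathcal A$ is $P_\Delta$.

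### 2.2. Definitions

**Definition 1** (cf. [3]). The function $f$ is *$r$-restricted convex* ($r$-RC) if it is convex on every face of $\mathbb R_+^n$ of dimension at most $r$. Its gradient is *isotone* if $0\le x\le y$ implies $\nabla f(x)\le\nabla f(y)$.

**Definition 2.** Let $\kappa\ge1$. A vector $v\ge0$ is *$\kappa$-admissible* for $f$ if

$$\sum_i v_i\,\partial_if(x+uv_ie_i)\le\langle\nabla f(x+\kappa uv),v\rangle\qquad\text{for all }x\in\Sigma_s,\ u\ge0.\tag{3}$$

Like the submodularity ratio [14], condition (3) compares separate coordinate moves with a joint move. It is unchanged when $v$ is multiplied by a positive number.

**Definition 3.** A *ray query* specifies $x\ge0$ and returns $f$ and $\nabla f$ on the whole ray $\{zx:z\ge0\}$.

A function value, a gradient, and a line search along such a ray each cost one query.

### 2.3. Lemmas

**Lemma 1.** *Let $v\in\Sigma_k$.*

1. *If $\nabla f$ is isotone, then $v$ is $\kappa$-admissible for every $\kappa\ge1$.*
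2. *Suppose that each $\partial_if$ is $L$-Lipschitz in $x_i$, and that $f$ is $\mu$-strongly convex on faces of dimension at most $s+k$. Then $v$ is $(L/\mu)$-admissible.*
3. *If $v$ is $\kappa$-admissible for two functions, it is $\kappa$-admissible for their sum.*

*Proof.* The first assertion follows from $x+uv_ie_i\le x+\kappa uv$. In the second, the number $\langle\nabla f(x),v\rangle+Lu\|v\|^2$ lies between the two sides of (3). The third holds because (3) is linear in $f$. □

The first case covers $\sum_j\phi_j(\langle a_j,x\rangle)$ with $a_j\ge0$ and differentiable convex $\phi_j$. In particular, it covers least squares and regularized logistic regression with nonnegative features. It also covers nonseparable functions such as $-\log\det(M_0+\sum_ix_iM_i)$ with $M_0\succ0$ and $M_i\succeq0$.

**Lemma 2.** *Let $v\in\Sigma_k$ be $\kappa$-admissible and put $K=\kappa k$. Let $Y^*=kv_ie_i$, where $i$ is uniform on a $k$-element set containing the support of $v$. For $x\in\Sigma_s$ and $u\ge0$,*

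$$\mathbb E\langle\nabla f(x+uY^*),Y^*\rangle\le\langle\nabla f(x+Kuv),v\rangle,\tag{4}$$

$$K\,\mathbb Ef(x+uY^*)\le(K-1)f(x)+f(x+Kuv).\tag{5}$$

*Proof.* Inequality (4) is (3) with $ku$ in place of $u$. Integrating it from $0$ to $u$ gives (5). □

**Lemma 3.** *Let $a\ge b\ge2$. Let $-\log Z_-$ and $\log Z_+$ be exponential with rate $a$, and let $\log Z_0$ have density $\frac b2e^{-b|y|}$. For measurable $F\ge0$ and $q\ge1$,*

$$\mathbb EF(Z_-/q)\le q^a\,\mathbb EF(Z_-),\qquad\mathbb EF(qZ_+)\le q^a\,\mathbb EF(Z_+),\tag{6}$$

$$\mathbb EF(qZ_0)\le q^b\,\mathbb EF(Z_0),\qquad\mathbb EF(Z_-)+\mathbb EF(Z_+)\le a\,\mathbb EF(Z_0).\tag{7}$$

*If $F\in C^1[0,\infty)$ satisfies $|F'(z)|=O((1+z)^d)$ with $a>d+1$, then*

$$\mathbb E[Z_-F'(Z_-)+Z_+F'(Z_+)]=a\,\mathbb E[F(Z_+)-F(Z_-)].\tag{8}$$

*Proof.* Inequalities (6) and (7) follow by comparing the densities of the logarithms pointwise. Integration by parts gives $\mathbb EZ_\pm F'(Z_\pm)=\pm a(\mathbb EF(Z_\pm)-F(1))$. Adding these identities gives (8). □

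**Lemma 4** (see [15]). *Let $p^1\in\Delta$ and $p^{j+1}=P_\Delta(p^j-\beta\ell^j)$, with $\beta>0$. For every $p\in\Delta$,*

$$\sum_{j=1}^J\langle\ell^j,p^j-p\rangle\le\frac1\beta+\frac\beta2\sum_{j=1}^J\|\ell^j\|^2.$$

*Proof.* Expand and sum the inequalities $\|p^{j+1}-p\|^2\le\|p^j-p-\beta\ell^j\|^2$, and use $\|p^1-p\|^2\le2$. □

## 3. Main Results

We make the following assumptions.

**(H1)** The function $f$ is continuously differentiable, bounded below, and $(s+k)$-RC on $\mathbb R^n_+$.

**(H2)** For some $G>0$ and a fixed integer $d\ge0$, we have $\|\nabla f(x)\|_\infty\le G(1+\|x\|_1)^d$ on $\mathbb R_+^n$.

The constant $G$ affects only the number of iterations. No modulus of continuity of $\nabla f$ is used. Until the end of Corollary 1, implied constants depend only on $d$.

Set

$$K=\kappa k,\quad\lambda=s/K,\quad\delta=\lambda^{-1/5},\quad m=\lceil(1-\delta)s\rceil,\quad a=(1-2\delta)\sqrt\lambda,\quad b=2d+3,$$

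$$h=1+\frac Km,\qquad\sigma=1+\frac{h^{b-1}-1}{K},\qquad\rho=\exp\Big(-\frac{\delta}{(a+1)K}\Big).$$

We assume $\lambda\ge\lambda_0(d)$, with $\lambda_0(d)$ sufficiently large. Then $a\ge b$, $m<s$, and

$$a(a+1)K\le(1-\delta)m,\qquad\sigma^m=O(1),\qquad\rho^{s-m}\le e^{-\lambda^{1/10}/4}.\tag{9}$$

The first bound follows from $(1-2\delta)^2+\lambda^{-1/2}\le(1-\delta)^2$, and the second from $h^{b-1}-1=O(K/m)$. The third follows from $s-m\ge\delta s/2$ and $a+1\le2\sqrt\lambda$.

The algorithm maintains a distribution on *atoms*, which are nonnegative multiples of coordinate vectors. Given atoms $Y_1,\dots,Y_s$, write $S_t=Y_1+\dots+Y_t$ and $S_0=0$. With $Z_0,Z_\pm$ as in Lemma 3, the cost of placing the atom $y$ in position $t\le m$ is

$$\ell_t(y)=f\Big(Z_0\frac{S_{t-1}+y}{m}\Big).$$

For $m<t\le s$, it is

$$\ell_t(y)=(a+1)Kf\Big(Z_-\frac{S_{t-1}+y}{t}\Big)+\sum_{\pm}Z_\pm\Big\langle\nabla f\Big(Z_\pm\frac{S_{t-1}+y}{t}\Big),y\Big\rangle.$$

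The total cost is $\ell=\sum_{t=1}^sw_t\ell_t$, where

$$w_t=m\rho^{s-m}\sigma^{m-t}\quad(t\le m),\qquad w_t=\rho^{s-t}\quad(t>m).$$

**Algorithm 1.** The inputs are $k,s,\kappa,G,d$, a radius $R$, and an accuracy $\varepsilon>0$.

*Step 1.* Subtract $f(0)$ from $f$. Put $\Gamma=C_ds^2G(1+kR)^{d+1}$, where $C_d$ is a sufficiently large constant. Let $\mathcal A$ consist of the atoms $ue_i$ for which $u\in[0,2kR]$ is a multiple of $\varepsilon/\Gamma$. Set
$$\beta=\frac{\varepsilon}{|\mathcal A|\Gamma^2},\qquad J=\Big\lceil\frac2{\beta\varepsilon}\Big\rceil,$$
and choose any $p^1\in\Delta$.

*Step 2.* For $j=1,\dots,J$, draw $Y_1,\dots,Y_s$ from $p^j$ and draw $Z_0,Z_-,Z_+$, all independently. Form $\ell^j=(\ell(y))_{y\in\mathcal A}$ and set $p^{j+1}=P_\Delta(p^j-\beta\ell^j)$.

*Step 3.* Choose $j$ uniformly from $\{1,\dots,J\}$. Draw new independent atoms $Y_1,\dots,Y_s$ from $p^j$.

*Step 4.* Find $z\ge0$ that minimizes $f(zS_s/s)$ to within $\varepsilon$. Return $\hat x=zS_s/s\in\Sigma_s$.

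For the analysis, fix a $\kappa$-admissible $v\in\Sigma_k$ with $\|v\|_\infty\le2R$. From now on, $Y_1,\dots,Y_s$ are the atoms of Step 3, which are exchangeable. The variables $Z_0,Z_\pm$ and the atom $Y^*$ of Lemma 2 are drawn independently of them and of each other. Define

$$r_t=\mathbb E[\ell_t(Y_t)-\ell_t(Y^*)].$$

**Lemma 5.** *We have $\sum_{t=1}^sw_tr_t\le2\varepsilon$.*

*Proof.* The variables $Z_0,Z_\pm$ have moments of order $2d+2$ bounded in terms of $d$. By (9), $\sum_{t\le m}w_t=O(s^2)$, $\sum_{t>m}w_t\le s$, and $(a+1)K\le s$. Hence (H2) gives $\mathbb E\|\ell^j\|^2\le|\mathcal A|\Gamma^2$ when $C_d$ is large enough.

Round $Y^*$ down to an atom $\hat Y\in\mathcal A$, and apply Lemma 4 with $p$ equal to the law of $\hat Y$. The function $\ell_t$ does not involve $Y_t,\dots,Y_s$. Therefore, conditionally on $p^j$, averaging $\ell_t$ against $p^j$ has the same expectation as evaluating it at $Y_t$. It follows that

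$$\sum_tw_t\,\mathbb E[\ell_t(Y_t)-\ell_t(\hat Y)]\le\frac1{\beta J}+\frac\beta2|\mathcal A|\Gamma^2\le\varepsilon.$$

It remains to bound the effect of rounding. For $x\in\Sigma_{s-1}$, $c\ge0$, and $0\le\hat u\le u$, restricted convexity gives

$$\hat u\,\partial_if(x+c\hat ue_i)\le u\,\partial_if(x+cue_i)+(u-\hat u)|\partial_if(x+cue_i)|.$$

Use this for the gradient terms of $\ell$, and the mean value theorem for the other terms. By (H2), $\mathbb E[\ell(\hat Y)-\ell(Y^*)]\le\Gamma\cdot(\varepsilon/\Gamma)=\varepsilon$ when $C_d$ is large enough. □

Put $f_\circ=\inf_{z\ge0}\mathbb Ef(zS_s/s)$, so that $\mathbb Ef(\hat x)\le f_\circ+\varepsilon$. Define

$$g(z)=f(zv)-f_\circ,\qquad V_t(z)=\mathbb Ef(zS_t/t)-f_\circ\quad(1\le t\le s).$$

The vector $S_s/s$ is the average of the means of all $t$-element subfamilies of the atoms. Convexity and exchangeability give

$$V_t\ge V_s\ge0,\qquad g(0)=V_s(0)\ge0.\tag{10}$$

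The function $g$ may be negative elsewhere. For $m\le t\le s$, set

$$L_t=\mathbb EV_t(Z_-),\qquad M_t=\mathbb EV_t(Z_+),\qquad Q_t=DL_t+aM_t,$$

where $D=(a+1)(K-1)+1\le(a+1)K$. The next lemma bounds $Q_m$ roughly. The one after it shows that $Q_t$ contracts.

**Lemma 6.** *We have*

$$Q_m\le m\sigma^mg(0)+\sum_{t=1}^m\sigma^{m-t}\Big(\frac1h\mathbb Eg(hZ_0)+mr_t\Big).$$

*Proof.* For $0\le t\le m$, put $F_t(z)=\mathbb Ef(zS_t/m)-f_\circ$ and $I_t=\mathbb EF_t(Z_0)$. By (10), $F_t\ge0$. Convexity gives

$$f\Big(z\frac{S_{t-1}+Kv}{m}\Big)\le\frac1hf\Big(hz\frac{S_{t-1}}m\Big)+\frac K{hm}f(hzv).$$

Combining this with (5) and then (7), we obtain

$$\begin{aligned}I_t-r_t&\le\Big(1-\frac1K\Big)I_{t-1}+\frac{\mathbb EF_{t-1}(hZ_0)}{hK}+\frac{\mathbb Eg(hZ_0)}{hm}\\&\le\sigma I_{t-1}+\frac{\mathbb Eg(hZ_0)}{hm}.\end{aligned}$$

Iterate from $I_0=g(0)$. Since $F_m=V_m$, (7) and (9) give $Q_m\le a(a+1)KI_m\le mI_m$, which completes the proof. □

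**Lemma 7.** *For $m<t\le s$, put $q_t=(t-1+K)/t$ and $\theta_t=K/(t-1+K)$. Then*

$$Q_t\le\rho Q_{t-1}+\mathbb E\big[g(Z_-)+g(Z_+)+(a-1)\theta_tg(q_tZ_+)\big]+r_t.$$

*Proof.* Let $W=(S_{t-1}+Kv)/t$ and $\varphi(z)=\mathbb Ef(zW)-f_\circ$. Exchangeability gives $V_t'(z)=\mathbb E\langle\nabla f(zS_t/t),Y_t\rangle$. By (8),

$$\mathbb E\ell_t(Y_t)-(a+1)Kf_\circ=(a+1)KL_t+a(M_t-L_t)=Q_t.\tag{11}$$

We next bound $\mathbb E\ell_t(Y^*)$. By (4) and the gradient inequality between $zW$ and $zv$,

$$z\,\mathbb E\Big\langle\nabla f\Big(z\frac{S_{t-1}+Y^*}t\Big),Y^*\Big\rangle\le z\,\mathbb E\langle\nabla f(zW),v\rangle\le g(z)-\varphi(z)+z\varphi'(z).$$

Evaluate this at $Z_-$ and $Z_+$, add, and apply (8) to $\varphi$. The gradient terms of $\mathbb E\ell_t(Y^*)$ are then at most

$$\mathbb E\big[g(Z_-)+g(Z_+)-(a+1)\varphi(Z_-)+(a-1)\varphi(Z_+)\big].$$

By (5), the remaining term of $\mathbb E\ell_t(Y^*)$, less $(a+1)Kf_\circ$, is at most

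$$(D-1)\,\mathbb EV_{t-1}\big((1-1/t)Z_-\big)+(a+1)\mathbb E\varphi(Z_-).$$

When these two bounds are added, the terms in $\varphi(Z_-)$ cancel. For the term in $\varphi(Z_+)$, convexity gives

$$\varphi(z)\le(1-\theta_t)V_{t-1}(q_tz)+\theta_tg(q_tz).$$

Using (6), (10), and (11), we conclude that

$$\begin{aligned}Q_t\le{}&(D-1)(1-1/t)^{-a}L_{t-1}+(a-1)q_t^aM_{t-1}\\&+\mathbb E\big[g(Z_-)+g(Z_+)+(a-1)\theta_tg(q_tZ_+)\big]+r_t.\end{aligned}$$

Finally, $t-1\ge m$ and (9) imply

$$\frac{D-1}D(1-1/t)^{-a}\le\exp\Big(-\frac1{(a+1)K}+\frac am\Big)\le\rho,$$

$$\frac{a-1}aq_t^a\le\exp\Big(-\frac1{a+1}+\frac{aK}m\Big)\le e^{-\delta/(a+1)}\le\rho.$$

Since $L_{t-1},M_{t-1}\ge0$, the lemma follows. □

**Theorem 1.** *Suppose that $\lambda=s/(\kappa k)\ge\lambda_0(d)$. There is a random variable $\xi\ge0$, whose law depends only on $s$, $\kappa k$, and $d$, such that*

$$\mathbb E\xi=1,\qquad\operatorname{Var}\xi\le\big(2+O(\lambda^{-1/5})\big)\frac{\kappa k}s,\tag{12}$$

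*and the following holds. If $f$ satisfies (H1) and (H2), then for every $\kappa$-admissible $x^*\in\Sigma_k$ with $\|x^*\|_\infty\le R$, the output $\hat x\in\Sigma_s$ of Algorithm 1 satisfies*

$$\mathbb Ef(\hat x)\le\mathbb Ef(\xi x^*)+3\varepsilon.\tag{13}$$

*Apart from one line search, the algorithm uses a number of function values, gradients, and arithmetic operations that is polynomial in $n,s,G,R,1/\varepsilon$. As $\lambda\to\infty$, the variable $\sqrt\lambda(\xi-1)$ converges in law to the distribution with density $\frac12e^{-|y|}$.*

*Proof.* Iterate Lemma 7, insert Lemma 6, and apply Lemma 5. Since $Q_s\ge0$,

$$\begin{aligned}-2\varepsilon\le{}&\sum_{t>m}\rho^{s-t}\,\mathbb E[g(Z_-)+g(Z_+)]\\&+\sum_{t>m}\rho^{s-t}(a-1)\theta_t\,\mathbb Eg(q_tZ_+)\\&+\rho^{s-m}\Big(m\sigma^mg(0)+\frac1h\sum_{t\le m}\sigma^{m-t}\,\mathbb Eg(hZ_0)\Big).\end{aligned}\tag{14}$$

The right side is the integral of $g$ against a positive measure that does not depend on $f$ or $v$. Let $\xi_0$ have the normalized law. The first line has mass $2(1-\rho^{s-m})/(1-\rho)\ge K\ge1$. Hence $\mathbb Eg(\xi_0)\ge-2\varepsilon$, and so

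$$\mathbb Ef(\hat x)\le f_\circ+\varepsilon\le\mathbb Ef(\xi_0v)+3\varepsilon.$$

The three lines of (14) give three components of the law of $\xi_0$.

1. The first is the equal mixture of $Z_-$ and $Z_+$. Its mean is $a^2/(a^2-1)$, and its second moment about 1 is
$$\frac1{(a+1)(a+2)}+\frac1{(a-1)(a-2)}=\frac{2+O(\delta)}\lambda.$$
2. The second has relative mass $O(\lambda^{-1/2})$, because $(a-1)\theta_t\le aK/m$. Its second moment about 1 is $O(1/\lambda)$, because $q_t=1+O(1/\lambda)$.
3. By (9), the third has relative mass $O(\lambda e^{-\lambda^{1/10}/4})$. Its second moment is $O(1)$.

Therefore $\mathbb E\xi_0=1+O(1/\lambda)$ and $\mathbb E(\xi_0-1)^2=(2+O(\delta))/\lambda$. Take $\xi=\xi_0/\mathbb E\xi_0$ and $v=x^*/\mathbb E\xi_0$. This $v$ is $\kappa$-admissible and $\|v\|_\infty\le2R$, so (12) and (13) follow.

The limit law comes from the first component, since $\pm a\log Z_\pm$ is standard exponential and $a/\sqrt\lambda\to1$. The operation count follows from the values of $|\mathcal A|$ and $J$. □

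**Corollary 1.** *In Theorem 1, suppose that for some $c\in\mathbb R$, $H\ge0$, and $1\le p\le2$,*

$$f(ux^*)\le f(x^*)+c(u-1)+H|u-1|^p\qquad(u\ge0).$$

*Then $\mathbb Ef(\hat x)\le f(x^*)+H\big((2+o(1))\kappa k/s\big)^{p/2}+3\varepsilon$ as $\lambda\to\infty$.*

*Proof.* Use $\mathbb E\xi=1$ and $\mathbb E|\xi-1|^p\le(\operatorname{Var}\xi)^{p/2}$ in (13). □

**Remark 1.** For quadratics, Maurey's argument [11] halves the variance in (12). Let $f$ have constant Hessian $B\succeq0$ with positive diagonal. Minimize the convex function

$$f(x)+\frac1{2s}\Big(\sum_i\sqrt{B_{ii}}\,x_i\Big)^2$$

over $x\ge0$. Average $s$ independent unbiased one-coordinate samples of the minimizer, drawn with probabilities proportional to $\sqrt{B_{ii}}\,x_i$. The expected value of $f$ at this average is at most the minimum. For an admissible $x^*$, condition (3) reads $\sum_iB_{ii}(x_i^*)^2\le\kappa\langle x^*,Bx^*\rangle$. By the Cauchy–Schwarz inequality, the minimum is therefore at most $f(x^*)+\frac{\kappa k}{2s}\langle x^*,Bx^*\rangle$. This equals $\mathbb Ef(\xi x^*)$ for any $\xi$ of mean one and variance $\kappa k/s$.

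We now show that no such improvement is possible for general convex functions. Fix $\kappa\ge1$ and $0<\gamma<1/3$. For a large integer $N$, put

$$s=Nk,\quad\alpha=\frac\kappa N=\frac{\kappa k}s,\quad\eta=\alpha^2,\quad M=\lceil4/\eta\rceil,\quad n=Mk,\quad\nu=\eta/n.$$

In Lemmas 8 and 9, asymptotic notation refers to $\alpha\to0$ with $\kappa$ and $\gamma$ fixed, uniformly in $k$. We use four functions on $[0,\infty)$.

- The convex function $\psi$ is
$$\psi(u)=\alpha\big[(u+\nu)\log(k(u+\nu))-\nu\log(k\nu)\big]+\frac{\gamma k}2(u-1/k)_+^2.$$
- The concave function $\tau$ is given by $\tau(0)=0$ and $\tau'(u)=\min\{1,(2-ku)_+\}$. Thus $\tau(u)\le\min\{u,3/(2k)\}$.
- The cutoff $\chi$ is a fixed nonincreasing $C^2$ function, equal to 1 on $[0,1]$ and to 0 on $[1+\gamma,\infty)$.
- The $C^1$ function $\Omega$ vanishes on $[0,\eta]$, is affine on $[1+\gamma,\infty)$, and satisfies
$$\Omega''(u)=\min\Big\{\frac\alpha{u+\eta},\kappa\Big\}+\frac\alpha{1+3\gamma-u}\qquad(\eta<u<1+\gamma).$$

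On $[0,1+\gamma]$, both $\Omega$ and $\Omega'$ are nonnegative and $O(\alpha\log(1/\alpha))$.

For a $k$-element set $U\subset\{1,\dots,n\}$, write $z=\sum_ix_i$ and $T=T(x)=\sum_{i\in U}\tau(x_i)$, so that $T\le z$. Let $x_U=\frac1k\sum_{i\in U}e_i$, and define

$$f_0(x)=\frac{1+\gamma}2(z-1)^2+\sum_{i=1}^n\psi(x_i),\qquad f_U(x)=f_0(x)-\chi(z)\Omega(T).\tag{15}$$

The first term of $\Omega''$ is compensated by the curvature of the entropy inside $U$, and the second by its curvature outside $U$.

**Lemma 8.** *For small $\alpha$, the function $f_U-z^2/2$ is convex, and every $v\ge0$ is $\kappa$-admissible for $f_U$. If $\kappa=1$, then $\nabla f_U$ is isotone.*

*Proof.* The gradient of $f_U$ is locally Lipschitz. It therefore suffices to establish Hessian bounds almost everywhere. We claim that

$$\langle y,\nabla^2f_U(x)y\rangle\ge\Big(\sum_iy_i\Big)^2\quad(y\in\mathbb R^n),\qquad\partial_i\partial_jf_U(x)\ge1-\kappa\quad(i\ne j).\tag{16}$$

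Both bounds are clear if $z>1+\gamma$, so assume $z<1+\gamma$. Let $t_i=\partial_iT\in[0,1]$, $y_z=\sum_iy_i$, and $y_T=\sum_it_iy_i$. Since $\tau$ is concave,

$$\langle y,\nabla^2f_Uy\rangle\ge(1+\gamma-\chi''\Omega)y_z^2+\sum_i\psi''(x_i)y_i^2-\Omega''y_T^2-2|\chi'\Omega'y_zy_T|.\tag{17}$$

Put $\mu_i=\alpha/\psi''(x_i)$. Then $\mu_i\le x_i+\nu$ for all $i$, and $\mu_i\le\alpha/(\gamma k)$ if $x_i>1/k$. Since $u\tau'(u)\le\tau(u)$,

$$\sum_it_i\mu_i\le T+\eta.$$

For $i\in U$, we have $t_i<1$ only if $x_i>1/k$. Hence, for small $\alpha$,

$$\sum_i(1-t_i)\mu_i\le z-T+\eta+\alpha/\gamma\le P:=1+2\gamma-T.$$

Split $y_i^2=t_iy_i^2+(1-t_i)y_i^2$ and apply the Cauchy–Schwarz inequality to each part. This gives

$$\begin{aligned}\sum_i\psi''(x_i)y_i^2&\ge\frac{\alpha y_T^2}{T+\eta}+\frac{\alpha(y_z-y_T)^2}P\\&\ge\frac{\alpha y_T^2}{T+\eta}+\frac{\alpha y_T^2}{P+\gamma/2}-\frac{2\alpha}\gamma y_z^2.\end{aligned}$$

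On the other hand, $\Omega''(T)\le\alpha/(T+\eta)+\alpha/(P+\gamma)$ and $P+\gamma\le2$. Thus

$$\sum_i\psi''(x_i)y_i^2-\Omega''y_T^2\ge\frac{\alpha\gamma}8y_T^2-\frac{2\alpha}\gamma y_z^2.$$

Moreover,

$$2|\chi'\Omega'y_zy_T|\le\frac{\alpha\gamma}8y_T^2+O\big(\alpha\log^2(1/\alpha)\big)y_z^2.$$

So the right side of (17) is at least $(1+\gamma-o(1))y_z^2$. This proves the first bound in (16). The second follows from

$$\partial_i\partial_jf_U=1+\gamma-\chi\Omega''t_it_j-\chi'\Omega'(t_i+t_j)-\chi''\Omega\ge1+\gamma-\kappa-o(1).$$

The assertions about convexity and isotonicity follow from (16). Finally, for $x,v\ge0$, the second and then the first bound in (16) give

$$\sum_iv_i\partial_if_U(x+v_ie_i)\le\langle\nabla f_U(x+v),v\rangle+(\kappa-1)\|v\|_1^2\le\langle\nabla f_U(x+\kappa v),v\rangle.$$

Replacing $v$ by $uv$ proves (3). □

**Lemma 9.** *Every $x\in\Sigma_s$ satisfies*

$$f_0(x)\ge-\alpha\log N-o(\alpha).\tag{18}$$

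*Put $\gamma_1=3\gamma\log(1+1/(3\gamma))$. Uniformly over random variables $\xi\ge0$ with mean one and variance at most $2\alpha$,*

$$\mathbb Ef_U(\xi x_U)\le-\alpha\log N-(1-\gamma_1)\alpha+\Big(\frac12+\gamma\Big)\operatorname{Var}\xi+o(\alpha).\tag{19}$$

*Proof.* Let $x\in\Sigma_s$ and $\bar z=z+s\nu$. For small $\alpha$ we have $s\le n$, so $|\bar z-z|\le\eta$. Using $\psi(0)=0$, Jensen's inequality, and $\bar z\log\bar z\ge\bar z-1$, we obtain

$$\sum_i\psi(x_i)\ge s\psi(z/s)\ge\alpha\bar z\log\frac{\bar z}N\ge-\alpha\log N-\alpha(\log N-1)(\bar z-1).$$

Adding $\frac{1+\gamma}2(z-1)^2$ and minimizing over $z$ proves (18), with error $O(\alpha^2\log^2N)$.

On the ray through $x_U$,

$$\begin{aligned}f_U(ux_U)={}&\frac{1+\gamma}2(u-1)^2+\frac\gamma2(u-1)_+^2\\&+\alpha\big[(u+k\nu)\log(u+k\nu)-k\nu\log(k\nu)\big]-\chi(u)\Omega\big(k\tau(u/k)\big).\end{aligned}$$

Substitute $u=\xi$. The first line has expectation at most $(\frac12+\gamma)\operatorname{Var}\xi$. Since $y\log y\le y(y-1)$ and $k\nu\le\eta$, the bracket has expectation at most $o(1)$. The function $\chi(u)\Omega(k\tau(u/k))$ is $O(\alpha\log(1/\alpha))$-Lipschitz and equals $\Omega(1)$ at $u=1$. As $\mathbb E|\xi-1|\le\sqrt{2\alpha}$, its expectation is at least $\Omega(1)-o(\alpha)$.

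It remains to estimate $\Omega(1)=\int_\eta^1(1-u)\Omega''(u)\,du$. Write $\omega(u)=\min\{\alpha/(u+\eta),\kappa\}$. Then

$$\int_\eta^1\omega(u)\,du\ge\alpha-2\kappa\eta+\alpha\log\frac\kappa\alpha,\qquad\int_\eta^1u\,\omega(u)\,du\le\alpha,$$

$$\int_\eta^1\frac{1-u}{1+3\gamma-u}\,du\ge1-\gamma_1-\eta.$$

Since $\kappa/\alpha=N$, we get $\Omega(1)\ge\alpha\log N+(1-\gamma_1)\alpha-o(\alpha)$. This proves (19). □

**Theorem 2.** *Fix $\kappa\ge1$ and $0<\vartheta<2$. For every sufficiently large integer $N$, there are constants $c,M>0$ such that the following holds for all sufficiently large $k$, with $s=Nk$ and $n=Mk$.*

*Consider any randomized algorithm that makes at most $e^{ck}$ ray queries and returns $\hat x\in\Sigma_s$. There are a convex function $f$ and a point $x^*\in\Sigma_k$ with $\|x^*\|_\infty\le1$ that have these properties:*

1. *The function $f$ satisfies (H1), and (H2) with $d=1$ and $G=O(k)$.*
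2. *Every $v\ge0$ is $\kappa$-admissible for $f$. If $\kappa=1$, then $\nabla f$ is isotone.*
3. *For every random variable $\xi\ge0$ with $\mathbb E\xi=1$ and $\operatorname{Var}\xi\le(2-\vartheta)\kappa k/s$,*

$$\mathbb Ef(\hat x)\ge\mathbb Ef(\xi x^*)+\frac\vartheta8\cdot\frac{\kappa k}s.$$

*Proof.* Choose $\gamma$ so small that $\gamma_1+2\gamma\le\vartheta/8$. Let $F^*$ be the supremum of $\mathbb Ef_U(\xi x_U)$ over the variables $\xi$ in the statement. It does not depend on $U$. By Lemma 9, for all large $N$,

$$\min_{x\in\Sigma_s}f_0(x)\ge F^*+\vartheta\alpha/4.\tag{20}$$

Fix such an $N$, large enough also for Lemma 8. Then every $f_U$ is convex and has the second property. Differentiating (15) gives (H2) with $d=1$ and $G=O(k)$. By Jensen's inequality,

$$\sum_i\psi(x_i)\ge\alpha(z+\eta)\log\frac{z+\eta}M\ge-\alpha M/e.$$

Hence $f_U$ is bounded below by a constant independent of $k$ and $U$, and the first property holds.

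Divide the coordinates into $k$ blocks of size $M$. Form $U$ by choosing one coordinate from each block, uniformly and independently. Fix $x\ge0$ with $x\ne0$, and put $x'=2x/\|x\|_1$. Then $T(x')$ is a sum of $k$ independent variables in $[0,3/(2k)]$, and its mean is at most $2/M\le\eta/2$. Hoeffding's inequality gives

$$\mathbb P\big(T(x')\ge\eta\big)\le e^{-2ck},\qquad c=\eta^2/9.$$

Suppose that $T(x')<\eta$. At points of the ray through $x$ with $z\le2$, we have $T<\eta$, so $\Omega$ vanishes nearby. At the other points of the ray, $\chi$ vanishes nearby. Thus $f_U$ and $f_0$ give the same answer to the query $x$. They also agree on the query $x=0$.

Fix the random choices of the algorithm and run it on $f_0$. Its queries and its output do not depend on $U$. By a union bound, with probability at least $1-2e^{-ck}$ over $U$, the two functions agree on all the corresponding rays. On this event the run on $f_U$ is identical, and (20) gives $f_U(\hat x)\ge F^*+\vartheta\alpha/4$.

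On the complementary event, use the uniform lower bound for $f_U$. By (19), $F^*$ is bounded above independently of $k$. Averaging over $U$ and the random choices therefore gives $\mathbb Ef_U(\hat x)\ge F^*+\vartheta\alpha/8$ for large $k$. Some fixed $U$ satisfies the same inequality. Take $f=f_U$ and $x^*=x_U$. □

On these instances, Algorithm 1 makes only polynomially many queries in $k$. Theorems 1 and 2 therefore match within the same class of functions and the same oracle model.

## 4. Conclusions

Restricted strong smoothness is not needed for a global guarantee in nonnegative sparsity-constrained optimization. Under restricted convexity, an algorithm with polynomially many queries matches every $\kappa$-admissible $k$-sparse point up to a random rescaling. The least achievable variance of this rescaling is $(2+o(1))\kappa k/s$.

The result is asymptotic in $s/(\kappa k)$, and we have not optimized the polynomial cost of the algorithm. The exact threshold at a fixed ratio $s/(\kappa k)$, and the best constants in Corollary 1 for $p<2$, are not determined here.
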